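# How Many Layers Is a Pattern Worth? Sharp Limits of GNN Generalization through the Entropy of Homomorphism

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Kim and Wang bound the generalization gap of graph neural networks (GNNs) by a divergence between distributions of homomorphism counts. Their bound grows with the depth and with the set of injected patterns. We determine how far it can be improved on random graphs of constant mean degree $\lambda>1$. For node classification, its divergence factor tends to the trivial value 1 at every depth $L\ge2$, and we find the asymptotically best replacement. For graph classification, we compute the entropy of homomorphism up to $o(n\log n)$ at every depth, and with it the sample-size threshold. In both settings, injecting patterns has the same effect as adding a fixed real number of layers. As $\lambda\to\infty$, this number tends to $0$, $1$ or $3/2$ for every finite pattern set, and we characterize the three cases. Higher-order networks behave differently: they reach the full entropy of the graph at depth $\log_2\log\log n+O(1)$, whereas message passing needs depth about $\log_\lambda\log n$.

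## 1 Introduction

A GNN can be strengthened by adding layers, by giving its nodes counts of small patterns, or by passing messages between tuples of nodes. Each change lets the network separate more inputs, and so gives it more opportunity to memorize a training set. Comparing these costs requires matching upper and lower bounds.

Li, Kim and Wang (2024) proposed to measure all three through the *entropy of homomorphism*, the entropy of the counts of the pattern trees that a network can see. They ask how the choice of patterns affects their generalization bound. Their answers are qualitative: monotonicity statements, and comparisons suggested by spasms and by Shearer's lemma.

In this work, we answer the question quantitatively for the Erdős–Rényi graph $G(n,\lambda/n)$ and its local limit. Our contributions are:

- **Matching bounds.** We identify the best factor that can replace the divergence in their bound. We find its threshold for graphs and its limit for nodes, uniformly in the depth (Theorems 4.3 and 4.4).
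- **The worth of a pattern set.** A pattern set enters both results only through a shift of the depth. At large mean degree the shift tends to $0$, $1$ or $3/2$. The 4-cycle alone attains $3/2$, and no fixed collection of patterns does better, however large their radii (Theorem 5.1).
- **Higher order.** For each $k\ge2$, we locate the depth at which $k$-WL networks acquire the full entropy, up to an additive constant (Theorem 5.3).

The lower bounds allow arbitrary update functions, as the bound of Li, Kim and Wang does, and use worst-case labels.

## 2 Related Work

**Generalization in GNNs.** The bound of Li, Kim and Wang builds on the optimal-transport margin bound of Chuang et al. (2021). Li, Geerts, Kim and Wang (2025) refine it using Wasserstein distances for a more expressive encoder. Morris et al. (2023) relate VC dimension to the number of graphs that colour refinement distinguishes. Yehudai et al. (2021) show that a GNN can behave arbitrarily on colours absent from its training set, which is the idea behind our elementary Lemma 4.1. These works do not evaluate the distribution-dependent quantities computed here. Baranwal (2026) studies a different question on sparse graphs, namely how depth affects classification error in a contextual block model.

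**Entropy and reconstruction of sparse graphs.** The closest mathematical work is that of Bordenave and Caputo (2015). They count graphs with a prescribed distribution of neighbourhoods of *fixed* radius, and obtain a difference of vertex and edge entropies. Our graph-level formula has the same structure. It covers growing radii, where colours become rarer than $1/n$, and it allows injected features. We use colour-preserving edge switches, as do Stamm et al. (2022) for sampling. Exact reconstruction from neighbourhoods needs radius of order $\log n$ (Mossel and Ross, 2015; Ding, Jiang and Ma, 2022). We determine how much information is available at each smaller depth.

Several ingredients have precedents. Viewing an unordered Poisson tree as a Poisson process of subtrees is standard; see Ganassali, Massoulié and Semerjian (2024). Our estimate for depth-two trees parallels results on uniqueness of 2-neighbourhoods (Johnston et al., 2022). The proof of Theorem 5.3 uses subadditivity of entropy over balls, as in Huang and Tikhomirov (2021), and distance-based signatures in the spirit of Bollobás (1982).

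**Homomorphism and subgraph GNNs.** Barceló et al. (2021) inject homomorphism counts and Bouritsas et al. (2023) inject subgraph counts. The former observe that tree patterns can only save rounds of message passing. We are not aware of an earlier quantitative exchange rate between patterns and layers.

## 3 Preliminaries

### 3.1 Patterns and $\mathcal F$-MPNNs

Graphs are simple and logarithms are natural unless a base is shown. A *pattern* is a connected rooted graph with at least one edge. Its *radius* is the largest distance from the root. Let $\mathcal F$ be a finite set of patterns and $r$ their largest radius, with $r=0$ if $\mathcal F=\varnothing$. Define colours by

$$\chi_0(v)=\big(\hom(F,G^v)\big)_{F\in\mathcal F},\qquad \chi_{\ell+1}(v)=\big(\chi_\ell(v),\{\!\{\chi_\ell(u):u\sim v\}\!\}\big).$$

We call $\chi_0(v)$ the *feature* of $v$. It depends only on the induced ball $B_r(v)$. The *histogram* of $G$ is $X_L(G)=\{\!\{\chi_L(v):v\in V_G\}\!\}$.

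An $L$-layer $\mathcal F$-MPNN computes a function of $\chi_L$ on nodes and of $X_L$ on graphs. With unrestricted update and readout maps, it can compute any such function. By Barceló et al. (2021), $\chi_L$ and $X_L$ are equivalent to the rooted and unrooted homomorphism counts of $\mathcal F$-pattern trees of depth at most $L$. Their entropies are therefore the entropies of homomorphism of these pattern trees.

Section 4 uses only that the feature is a function of the rooted isomorphism type of $B_r(v)$. It thus applies to subgraph counts as well.

### 3.2 Sparse Random Graphs

Fix $\lambda>1$. Let $T$ be the Galton–Watson tree with offspring variable $D\sim\mathrm{Poi}(\lambda)$, the local limit of $G(n,\lambda/n)$. Let $Z_\ell$ be the size of level $\ell$, let $q$ be the extinction probability, and put

$$W=\lim_{\ell\to\infty}Z_\ell/\lambda^\ell .$$

We write $(T',W')$ for an independent copy of $(T,W)$.

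## 4 Sharp Generalization Bounds through Homomorphism

**Analysis Setup.** Let $\psi$ be the colour of a random node or the histogram of a random graph, and let $p$ be its law. Its *information* is $I=-\log p(\psi)$, so that $\mathrm H(\psi)=\mathbb EI$. Let $\hat p,\hat p'$ be the empirical laws of two independent samples of size $m$.

The bounds of Li, Kim and Wang have the form

$$\operatorname{gen}\le\mathbb E_{c}\Big[\frac{L_c\beta_c}{\gamma}K_{m_c}(p_c)\Big]+\sqrt{\frac{\log(1/\delta)}{2m}},\qquad K_m(p)=\mathbb E\,\Omega\big(D_{KL}(\hat p\,\|\,\hat p')\big).\tag{1}$$

Here $\operatorname{gen}$ is the population probability of margin at most $0$ minus the empirical probability of margin at most $\gamma$, and $\Omega(x)=\sqrt{\min(x/2,1-e^{-x})}$. For a class $c$, $p_c$ is the law of $\psi$, $m_c$ is the sample size, $\beta_c$ is the diameter of the embeddings, and $L_c$ is the Lipschitz constant of the margin on the embeddings. We use the embedding diameter for nodes too, since that is what the derivation gives.

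To see how far $K_m$ can be lowered, define

$$V_m=\mathbb E\,\mathrm{TV}(\hat p,\hat p'),\qquad U_m=\mathbb E\,(1-p(\psi))^m .$$

The derivation of (1) passes through total variation, which contracts under any encoder, so $V_m$ can replace $K_m$. The next lemma shows that no replacement can be asymptotically below the expected missing mass $U_m$.

**Lemma 4.1.** *For every input distribution, every $m$ and every $\eta>0$:*

1. *There are labels, a fixed $\mathcal F$-MPNN encoder and a sample-dependent classifier with $L_c\beta_c/\gamma\le1+\eta$ and $\mathbb E\operatorname{gen}\ge U_m-\eta$.*
2. *The minimax expected error for learning a binary function of $\psi$ from $m$ noiseless examples is $U_m/2$.*
3. *For all $t>0$,*
$$(1-e^{-t})\Pr(I>\log m+t)\le U_m\le V_m\le\Pr(I>\log m-t)+e^{-t/2}.$$

The task is therefore to find the distribution of $I$. Let $I_L$ be the information of $\chi_L$ at the root of $T$, and let $h_L=\mathbb EI_L$.

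**Lemma 4.2.** *The limit $\kappa_{\mathcal F}=\lim_L h_L/\lambda^L$ exists and lies in $(0,\infty)$. Moreover, $I_L/\lambda^L\to\kappa_{\mathcal F}W$ in mean.*

### 4.1 Graph-level Bound by Homomorphism Entropy

Define

$$\Phi(s)=\tfrac12\,\mathbb E\min\{\lambda,\,s(W+W')\}-\mathbb E\min\{1,\,sW\}.$$

This function is continuous and nondecreasing, with $\Phi(0)=0$ and

$$\Phi(\infty)=\tfrac\lambda2(1-q^2)-(1-q).$$

**Theorem 4.3 (Graph Classification).** *Let $G\sim G(n,\lambda/n)$, let $L=L(n)$ be any sequence of depths, and put $s_n=\kappa_{\mathcal F}\lambda^L/\log n$. The information $I$ of $X_L(G)$ satisfies $I/(n\log n)-\Phi(s_n)\to0$ in mean. In particular,*

$$\mathrm H(X_L(G))=\big(\Phi(s_n)+o(1)\big)\,n\log n .$$

*For fixed $\varepsilon>0$, both $U_m$ and $V_m$ tend to $1$ if $\log m\le(\Phi(s_n)-\varepsilon)n\log n$, and both tend to $0$ if $\log m\ge(\Phi(s_n)+\varepsilon)n\log n$.*

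The proof also shows that $\Phi(\infty)\,n\log n$ is asymptotically the entropy of the isomorphism class of $G$. So message passing goes from seeing almost none of the graph's entropy to seeing almost all of it within a window of constant width around depth $\log_\lambda\log n$.

### 4.2 Extending to Node-level Bounds

Li, Kim and Wang assume independent ego-graphs for node classification. Accordingly, we take the inputs to be the roots of independent copies of $T$.

**Theorem 4.4 (Node Classification).** *As $m\to\infty$, uniformly over $L\ge0$,*

$$U_m=\Pr\big(\kappa_{\mathcal F}\lambda^LW>\log m\big)+o(1),\qquad V_m=U_m+o(1).$$

*In contrast, $K_m\to1$ uniformly over $L\ge2$ and $\mathcal F$.*

The best factor rises from $0$ to the survival probability $1-q$ around depth $\log_\lambda\log m$. The factor in (1) does not detect this transition.

## 5 Implications

### 5.1 Implication of $\mathcal F$

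The limits above depend on $\mathcal F$ and $L$ only through $\kappa_{\mathcal F}\lambda^L$. Define

$$\operatorname{worth}(\mathcal F)=\log_\lambda(\kappa_{\mathcal F}/\kappa_\varnothing).$$

For both tasks, the limiting curve of an $\mathcal F$-MPNN at depth $L$ is that of a plain MPNN evaluated at $L+\operatorname{worth}(\mathcal F)$.

A pattern of radius $r$ extends the receptive field by $r$ hops, so one might expect its worth to grow with $r$. It does not.

**Theorem 5.1.** *Let $\mathcal F$ be a finite set of homomorphism patterns.*

- ***Case 1: No bipartite pattern.*** *Then $\operatorname{worth}(\mathcal F)=0$.*
- ***Case 2: There are bipartite patterns, and all are stars rooted at the centre.*** *Then $\operatorname{worth}(\mathcal F)=1$.*
- ***Case 3: Some bipartite pattern has radius at least two.*** *Then, as $\lambda\to\infty$,*
$$\operatorname{worth}(\mathcal F)=\frac32+O_{\mathcal F}\Big(\frac{\log\log\lambda}{\log\lambda}\Big).$$

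*Moreover, let $\|\mathcal F\|$ be the total number of vertices in the patterns. There are absolute constants $C,\lambda_0$ such that, for all $\lambda\ge\lambda_0$ and all nonempty $\mathcal F$, with either homomorphism or subgraph counts,*

$$\operatorname{worth}(\mathcal F)\le\tfrac32+\log_\lambda\big(C\|\mathcal F\|^2\log\lambda\big).$$

The value $3/2$ arises as follows. A plain network sees the degrees on level $L-1$, but only as multisets over siblings. About $\lambda$ siblings share about $\sqrt\lambda$ degree values, so each vertex on level $L-2$ contributes $\lambda^{1/2+o(1)}$ nats. The total is $\lambda^{L-3/2+o(1)}$. A count of radius at least two takes enough values to survive the loss of sibling order, and contributes $\lambda^{o(1)}$ nats for each vertex on level $L$. No fixed list of counts can contribute more.

**Corollary 5.2.**

1. *If $F_1$ is a rooted homomorphic image of $F_2$, then $\lim_\lambda\operatorname{worth}(\{F_1\})\le\lim_\lambda\operatorname{worth}(\{F_2\})$.*
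2. *For the 4-cycle $C_4$ and the edge $P_2$, we have $\kappa_{\{C_4\}}/\kappa_{\{P_2\}}=\lambda^{1/2+o(1)}$.*
3. *Subgraph counts of cycles have worth $0$. The homomorphism count of any even cycle has limiting worth $3/2$.*

The first item confirms, in this model and this limit, the spasm ordering proposed by Li, Kim and Wang. They also use the Shearer inequality $\mathrm H(X_{C_4})\le2\,\mathrm H(X_{P_2})$ as a guide. By the second item, it has no analogue for pattern-tree entropy with any constant. The third item reverses their expectation that subgraph counts of cycles carry more entropy than homomorphism counts.

### 5.2 Implication of Higher Order

We use the version of $k$-WL that corresponds to treewidth $k$. For $k=2$, the new colour of $(u,v)$ consists of its old colour and the multiset, over all $w$, of the pairs of colours of $(u,w)$ and $(w,v)$.

**Theorem 5.3.** *For each $k\ge2$ there is $C=C(\lambda,k)$ such that the information $I$ of the $L$-round $k$-WL histogram of $G(n,\lambda/n)$ satisfies, in mean,*

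$$\frac{I}{n\log n}\to\begin{cases}0&\text{if }L\le\log_2\log\log n-C,\\ \Phi(\infty)&\text{if }L\ge\log_2\log\log n+C.\end{cases}$$

Passing from nodes to pairs therefore reduces the critical depth exponentially. Any further fixed increase in order changes it by at most a constant.

## 6 Conclusion

On sparse random graphs, the best version of the homomorphism-entropy bound can be computed, and it converts patterns into layers at an explicit rate. The results describe the capacity to memorize. They leave open how much smaller the gap becomes under norm constraints on the encoder or for a particular training algorithm.

## A Notations

| Symbol | Meaning |
|---|---|
| $\chi_L$, $X_L$ | node colour and histogram at depth $L$ |
| $T$, $T_w$ | the Poisson tree and its subtree rooted at $w$ |
| $D$, $Z_\ell$, $W$, $q$ | offspring variable, level size, martingale limit, extinction probability |
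| $I_L$, $h_L$ | information and entropy of the root colour |
| $K_m$, $V_m$, $U_m$ | divergence factor, total variation factor, missing mass |
| $\theta_k$ | $\lambda\Pr(D=k)$ |
| $\log_+x$ | $\max(0,\log x)$ |
| whp | with probability tending to 1 |

## B Missing Proofs

### B.1 Known Results

**(F1)** $Z_\ell/\lambda^\ell\to W$ almost surely, $\mathbb EW=1$, and $\{W=0\}$ is almost surely the extinction event. The variable $W$ has no atom in $(0,\infty)$ (Athreya and Ney, 1972, Chapter I).

**(F2)** Whp, $G(n,\lambda/n)$ has $(\lambda/2+o(1))n$ edges and $(q-\lambda q^2/2+o(1))n$ components (Erdős and Rényi, 1960). Its maximum degree exceeds $\log n$ with probability $n^{-\omega(1)}$. The expected number of $j$-cycles is at most $\lambda^j$, as is the expected number of $j$-edge paths from a given vertex.

**(F3)** Every atom of $\mathrm{Poi}(x)$ is at most $x^{-1/2}$, and the geometric law maximizes entropy on $\mathbb N$ for a given mean. Hence

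$$\tfrac12\log_+x\le\mathrm H(\mathrm{Poi}(x))\le\min\{1+\log(1+x),\,2\sqrt x\}.$$

We also use the coding bound: if $\sum_ye^{-\ell(y)}\le1$, then $\mathrm H(Y)\le\mathbb E\,\ell(Y)$.

**(F4)** Graphs that satisfy the same counting-logic sentences of quantifier rank at most $L+k$ have the same $L$-round $k$-WL histogram (Cai, Fürer and Immerman, 1992). Two graphs satisfy the same such sentences of rank at most $t$ exactly when they have the same homomorphism counts from all graphs of treedepth at most $t$ (Grohe, 2020). A graph of treedepth at most $t$ has no path on $2^t$ vertices.

We repeatedly use that applying a function to a random variable cannot increase its information, pointwise.

### B.2 Missing Mass

**Proof of Lemma 4.1.** (1) Use two classes and give every input label 1. Choose a finite set of values of $\psi$ with mass at least $1-\eta$. Encode these values by distinct standard basis vectors, and all others by one further basis vector. The diameter is at most $\sqrt2$.

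Let the second score be $0$. Let the first score be $(1+\eta)\gamma$ on the embeddings that occur in the sample and $0$ on the others. Then $L_c\le(1+\eta)\gamma/\sqrt2$ and the empirical margin loss is zero. The population loss is at least the mass of the unseen values minus $\eta$.

(2) If the values of $\psi$ receive independent uniform labels, every learner errs with probability $1/2$ on an unseen value. Memorizing the sample and tossing a coin elsewhere has error $U_m/2$ for every target.

(3) The first inequality follows from $(1-p)^m\ge1-mp$. For the second, $\mathrm{TV}(\hat p,\hat p')$ is at least the $\hat p$-mass outside the support of $\hat p'$, whose mean is $U_m$. For the third,

$$V_m=\sum_\tau\mathbb E\big(\hat p(\tau)-\hat p'(\tau)\big)_+\le\sum_\tau\min\Big\{p(\tau),\sqrt{p(\tau)/m}\Big\}.$$

When $p(\tau)\ge e^t/m$, the minimum is at most $p(\tau)e^{-t/2}$. The remaining terms sum to at most $\Pr(I>\log m-t)$. ∎

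### B.3 Colours on Trees

For $\ell\ge2r$ and a rooted tree $S$, define the *signature* $\sigma_\ell(S)$ as follows. Take levels $0,\dots,\ell$ of $S$, label the vertices on the last $r$ of these levels with their features in $S$, and pass to the isomorphism type.

**Lemma B.1.** *For $\ell\ge2r$, the two objects in each item determine one another.*

1. *The root colour $\chi_\ell$ of $S$, and $\sigma_\ell(S)$.*
2. *$\sigma_{\ell+1}(S)$, and the multiset of $\sigma_\ell(S_w)$ over the children $w$ of the root.*
3. *The pair $(\chi_\ell(u),\chi_\ell(v))$ after the roots $u,v$ of $S,S'$ are joined by an edge, and $(\sigma_\ell(S),\sigma_\ell(S'))$.*

*Proof.* In a tree, for every $j\ge0$, the colour $\chi_j(u)$ determines the feature-labelled ball of radius $j$ about $u$. For an edge $uv$, the pair $(\chi_j(u),\chi_j(v))$ determines the part of that ball on $u$'s side of the edge.

These two statements follow by joint induction on $j$. The part on $u$'s side is obtained by deleting from the ball one branch, whose type is known from step $j-1$. The ball of radius $j+1$ about $v$ is assembled from the parts on its neighbours' sides. Conversely, the labelled ball determines the colour.

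In each item, features on levels at most $\ell-r$ are determined by the unlabelled levels up to $\ell$. Features on levels at least $\ell-r+1\ge r+1$ are unaffected by attaching anything to the root. The three equivalences follow. ∎

**Proof of Lemma 4.2.** Let $\ell\ge2r$ and let $p_\ell$ be the law of $\sigma_\ell(T)$. The numbers $n_\tau$ of children of the root with signature $\tau$ are independent $\mathrm{Poi}(\lambda p_\ell(\tau))$ variables. By Lemma B.1,

$$I_{\ell+1}(T)=\sum_{w\text{ on level }1}I_\ell(T_w)+\Big(\lambda-D\log\lambda+\sum_\tau\log n_\tau!\Big).$$

The bracket has absolute value at most $\lambda+D\log\lambda+\log D!$. Put

$$C_\lambda=\frac{\lambda+\lambda\log\lambda+\mathbb E\log D!}{\lambda-1}.$$

Iterating the identity gives, for $L\ge\ell$,

$$\mathbb E\Big|I_L(T)-\sum_{w\text{ on level }L-\ell}I_\ell(T_w)\Big|\le C_\lambda\lambda^{L-\ell}.\tag{2}$$

Each $h_\ell$ is finite, since finitely many levels of $T$ have finite entropy. The sum in (2) has mean $\lambda^{L-\ell}h_\ell$. Hence $h_L/\lambda^L$ is a Cauchy sequence, and its limit satisfies

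$$|\kappa_{\mathcal F}\lambda^\ell-h_\ell|\le C_\lambda\qquad(\ell\ge2r).\tag{3}$$

By (F1) and (F3),

$$h_\ell\ge\mathrm H(Z_\ell\mid Z_{\ell-1})\ge\tfrac12\mathbb E\log_+(\lambda Z_{\ell-1})\to\infty .$$

So (3) forces $\kappa_{\mathcal F}>0$.

For fixed $\ell$, the sum in (2) divided by $\lambda^{L-\ell}$ tends to $h_\ell W$ in probability, by (F1) and the law of large numbers. It is nonnegative with mean $h_\ell$, so it also converges in mean. Divide (2) by $\lambda^L$, let $L\to\infty$, and then let $\ell\to\infty$. ∎

### B.4 Graphs with a Given Histogram

Let $L\ge1$, and let $G$ be a graph on $[n]$ with $M$ edges. Let $a(v)$ be the number of vertices with colour $\chi_L(v)$. The *class* of an edge is the unordered pair of $\chi_{L-1}$-colours of its ends. Let $b(e)$ be the number of edges in the class of $e$.

Let $N$ be the number of graphs on $[n]$ with histogram $X_L(G)$, and put

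$$A(G)=n\log n-\sum_v\log a(v)+\sum_e\log b(e).$$

Call a cycle *short* if its length is at most $2r+1$.

**Lemma B.2.**

1. *For any isomorphism-invariant feature, $\log N\le A(G)+n+M$.*
2. *Suppose the feature depends only on $B_r(v)$, and $L\ge r$. If $G$ has maximum degree at most $\Delta$ and at most $\Delta$ short cycles, where $\Delta\ge2$, then $\log N\ge A(G)-O_r((n+M)\log\Delta)$.*

*Proof.* Let $a_\tau$ be the multiplicity of the colour $\tau$. There are $n!/\prod_\tau a_\tau!$ assignments of the colours to $[n]$. The logarithm of this number is within $n$ of $n\log n-\sum_v\log a(v)$.

(1) An assignment tells each vertex its own $\chi_{L-1}$-colour and the multiset of those of its neighbours. A class of size $b$ therefore has $2b$ half-edges at known vertices. They can be paired in at most $(2b)^b$ ways. Multiplying over the classes proves the bound.

(2) We construct many graphs in which every vertex keeps its colour from $G$.

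*Switches.* Call a vertex *frozen* if it is within distance $2r$ of a short cycle. Call an edge *free* if neither end is frozen. A *switch* takes free edges $uv,u'v'$ at distance greater than $2r+1$ in the current graph and replaces them by $uv',u'v$. We require that $u,u'$ have the same $\chi_{L-1}$-colour in $G$, and likewise $v,v'$.

The result is simple and has the same degrees. No short cycle is destroyed, because free edges lie on none. No short cycle is created either. Such a cycle would contain either a path of length at most $2r$ between the two old edges, or a path from $u$ to $v$ that puts $uv$ on a short cycle. Thus switches preserve the short cycles, the edges at frozen vertices, and the frozen set.

*Switches preserve colours.* Let $G'$ result from a sequence of switches. Every vertex sees the same multiset of old $\chi_{L-1}$-colours on its neighbours. By induction, refinement on $G'$ *started from the features of $G$* reproduces the old colours for $L$ rounds. In particular, the feature-free colours at depth $r$ agree in $G$ and $G'$.

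A vertex within distance $r$ of a short cycle has the same $r$-ball in both graphs, since that ball is frozen. The $r$-ball of any other vertex is a tree in both graphs. These two trees are isomorphic because the feature-free colours agree. So $G'$ has the same features as $G$, and hence the same colours $\chi_L$.

*Counting.* Choose an integer $Q=\Delta^{O_r(1)}$ that bounds both the number of non-free edges and the number of edges within distance $2r+1$ of any edge, itself included, in a graph of maximum degree at most $\Delta$.

Treat the classes one at a time. In a class of size $b$, number the $b'\ge b-Q$ free edges and orient them consistently with the colours. For $i=1,\dots,b'-Q$, use a switch to exchange the head half-edge of edge $i$ with that of an edge $j>i$. There are at least $b'-i-Q+1$ choices. Edge $i$ is never changed again, so different sequences of choices give different pairings of half-edges. The class thus contributes at least $(b-2Q)_+!$ pairings.

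We have

$$\log\big((b-2Q)_+!\big)\ge b\log b-b\,(2+2\log 2Q).$$

For $b\le4Q^2$ the right side is negative. For larger $b$, use $(b-2Q)!\ge b!/b^{2Q}$ and $2Q\log b\le b$.

Each graph arises from at most $\prod_v\deg(v)!\le\Delta^{2M}$ pairings. So at least $\exp\big(\sum_e\log b(e)-O_r(M\log\Delta)\big)$ graphs have the colour assignment of $G$. Relabelling gives equally many for every other assignment, and these families are disjoint. ∎

### B.5 Multiplicities of Colours

A *site* of $G\sim G(n,\lambda/n)$ is a vertex or an oriented edge. We treat the two kinds separately, putting $\nu=n$ for vertices and $\nu=\lambda n$ for oriented edges.

Let $1\le R=O(\log\log n)$. The *ball* of a site is the subgraph induced by the vertices within distance $R$ of it, with the site marked. The *limit ball* is the ball of the root of $T$, or of an edge joining the roots of $T$ and $T'$.

**Lemma B.3.** *Let $\psi$ be a function of the isomorphism type of the ball, possibly depending on $n$. Let $p$ and $I_\psi$ be its law and information on the limit ball. Let $\operatorname{mult}(o)$ be the number of sites with the same value as the site $o$. Then, in probability,*

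$$\frac1{\nu\log n}\sum_o\log\frac{n}{\operatorname{mult}(o)}-\mathbb E\min\Big\{1,\frac{I_\psi}{\log n}\Big\}\to0 .$$

*Proof.* Put $Q=(\log n)^{R+2}=n^{o(1)}$. Call a site *good* if its ball is a tree with at most $Q$ vertices. By Markov's inequality, the limit ball is good with probability $1-o(1)$.

When all degrees are at most $\log n$, every ball has at most $Q$ vertices and meets only $n^{o(1)}$ other balls. A ball that is not a tree contains a cycle of length at most $2R+2$. By (F2), whp only $n^{o(1)}$ sites are not good.

Consider a good shape $t$ with $k$ vertices, of which $i$ lie at distance less than $R$ from the site. Its limit probability $P(t)$ satisfies

$$\nu P(t)=\frac{n\lambda^{k-1}e^{-\lambda i}}{|\mathrm{Aut}\,t|},$$

where automorphisms fix the marked vertices. The expected number of sites with ball $t$ is

$$\frac{n(n-1)\cdots(n-k+1)}{|\mathrm{Aut}\,t|}\Big(\frac\lambda n\Big)^{k-1}\Big(1-\frac\lambda n\Big)^{in+O(Q^2)}=(1+o(1))\,\nu P(t).$$

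The same count bounds the expected number of ordered pairs of sites with disjoint good balls $t,t'$ by

$$(1+o(1))\,\nu^2P(t)P(t').\tag{4}$$

Both estimates are uniform in the shapes.

For a good site $o$, write $p_o=p(\psi(o))>0$. Let $\operatorname{mult}'(o)$ count the good sites that have the same value as $o$ and a ball disjoint from its ball. By (4),

$$\mathbb E\sum_{o\text{ good}}\frac{\operatorname{mult}'(o)}{np_o}\le\frac{2\nu^2}n\sum_\tau p(\tau)=O(n).$$

Fix $\varepsilon>0$. It follows that whp all but $o(n)$ sites are good and satisfy $\operatorname{mult}(o)\le n^{1+\varepsilon}p_o+n^{o(1)}$.

In the other direction, at most $\sum_\tau n^{1-\varepsilon}p(\tau)=n^{1-\varepsilon}$ good sites have $\operatorname{mult}(o)<n^{1-\varepsilon}p_o$. Also $\operatorname{mult}(o)\ge1$. So whp, for all but $o(n)$ sites,

$$\Big|\frac{\log(n/\operatorname{mult}(o))}{\log n}-g(o)\Big|\le2\varepsilon,\qquad\text{where }g(o)=\min\Big\{1,\frac{-\log p_o}{\log n}\Big\}.$$

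The exceptional sites are negligible, since $|\log(n/\operatorname{mult}(o))|\le\log n$ for every site.

Finally, $\sum_{o\text{ good}}g(o)$ has mean $\nu\,\mathbb E\min\{1,I_\psi/\log n\}+o(n)$. Its variance is $o(n^2)$: pairs with disjoint balls are controlled by (4), and the expected number of other pairs is $n^{1+o(1)}$ by (F2). Apply Chebyshev's inequality and let $\varepsilon\to0$. ∎

### B.6 Proofs of the Generalization Bounds

**Proof of Theorem 4.3.** We first check the properties of $\Phi$. Continuity and the two limiting values follow from bounded convergence. Write $W=\lambda^{-1}\sum_{i\le D}W_i$ with independent copies $W_i$. Poisson size-biasing gives $\mathbb E[Wg(W)]=\mathbb E[W'g(W+W'/\lambda)]$ for bounded $g$. Therefore

$$\Phi'(s)=\mathbb E\big[W'\big(\mathbf 1_{s(W+W')<\lambda}-\mathbf 1_{s(\lambda W+W')<\lambda}\big)\big]\ge0 .$$

Since $0\le I\le M\log n+O(n)$, the ratio $I/(n\log n)$ has bounded second moment. It suffices to prove convergence in probability. By passing to subsequences, assume $s_n\to s\in[0,\infty]$.

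*Suppose $0<s<\infty$.* Then $L\to\infty$ and $L=O(\log\log n)$. All graphs with histogram $X_L(G)$ have $M$ edges, so

$$I=M\log n-\log N+O(n+M).$$

By (F2), whp Lemma B.2 applies with $\Delta=\log n$. It gives

$$I=\sum_e\log\frac n{b(e)}-\sum_v\log\frac n{a(v)}+O(n\log\log n).\tag{5}$$

Apply Lemma B.3 with $R=L+r$. For vertices take $\psi=\chi_L$. Lemma 4.2 gives $I_\psi/\log n\to sW$.

For oriented edges take $\psi=(\chi_{L-1}(u),\chi_{L-1}(v))$, whose multiplicity is $b(e)$ or $2b(e)$. By Lemma B.1(3), $I_\psi=I_{L-1}(T)+I_{L-1}(T')$. Hence $I_\psi/\log n\to s(W+W')/\lambda$.

Each edge has two orientations, so (5) yields

$$\frac I{n\log n}\to\frac\lambda2\,\mathbb E\min\Big\{1,\frac{s(W+W')}\lambda\Big\}-\mathbb E\min\{1,sW\}=\Phi(s).$$

*Suppose $s=0$.* Information is nondecreasing in the depth. Compare with the depth whose parameter lies in $[\delta,\lambda\delta)$, and let $\delta\to0$.

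*Suppose $s=\infty$.* The same comparison with $\delta\to\infty$ gives the lower bound. For the upper bound, $I$ is at most the information of the isomorphism class, which is

$$M\log n-\log\big(n!/|\mathrm{Aut}\,G|\big)+O(n+M).$$

Let $G$ have $c(G)$ components. An automorphism is specified by the image of one vertex in each component and by a bijection on each neighbourhood. Thus $|\mathrm{Aut}\,G|\le n^{c(G)}\prod_v\deg(v)!$. By (F2), whp the information of the isomorphism class is at most

$$(M-n+c(G))\log n+O(n\log\log n)=(\Phi(\infty)+o(1))\,n\log n.\tag{6}$$

The statements about $U_m$ and $V_m$ follow from Lemma 4.1(3) with $t=n$. ∎

**Proof of Theorem 4.4.** Take any sequence $L(m)$ and apply Lemma 4.1(3) with $t=\sqrt{\log m}$. We may assume that $x_m=\log m/(\kappa_{\mathcal F}\lambda^L)$ tends to some $x\in[0,\infty]$. We must show that $\Pr(I_L>\log m\pm t)$ and $\Pr(W>x_m)$ have the same limit.

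- If $0<x<\infty$, this follows from Lemma 4.2, since $W$ has no atom at $x$.
- If $x=\infty$, all these probabilities tend to $0$ by Markov's inequality, since $h_L=O(\lambda^L)$.
- If $x=0$, then $I_L/\log m\to\infty$ in probability on $\{W>0\}$. When $T$ is a finite tree $S$, we have $I_L\le-\log\Pr(T\cong S)$ for every $L$. So all the probabilities tend to $1-q$.

We turn to $K_m$. For $L\ge2$, the colour determines the unlabelled depth-two tree. If such a tree occurs in the first sample but not the second, the divergence is infinite and $\Omega=1$. We show that this happens whp.

Consider the depth-two tree in which the root has $i$ childless children, $j$ children with one child, $k$ children with two children, and no others. Its probability is

$$e^{-\lambda}\,\frac{\theta_2^k}{k!}\,e^{-g(i,j)},\qquad g(i,j)=\log(i!\,j!)-i\log\theta_0-j\log\theta_1 .$$

On the segment $i+j=u$ with $u/4\le i\le3u/4$, consecutive values of $g$ differ by $\log((i+1)/j)+\log(\theta_1/\theta_0)$. These differences are bounded in absolute value by some $C=C(\lambda)$. For large $u$ they increase by at least $1/u$ at each step, so the values span an interval of length at least a constant times $u$.

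The lower end of this interval tends to infinity, and it rises by at most $O(\log u)$ from $u$ to $u+1$. The intervals therefore cover a half-line. Hence every interval $[y,y+C]$ with $y$ large contains a value of $g$.

Fix $J$. For large $m$, each $k\in\{1,\dots,J\}$ now gives a tree with probability in $[e^{-C}/m,1/m]$. The $2J$ counts of these trees in the two samples are asymptotically independent Poisson variables with means in $[e^{-C},1]$. Therefore $\liminf K_m\ge1-(1-\eta)^J$ for some $\eta=\eta(\lambda)>0$. Let $J\to\infty$. ∎

### B.7 Proofs of the Implications

**Proof of Theorem 5.1.** A non-bipartite pattern has no homomorphism to a tree, which proves Case 1. In Case 2, the feature on a tree is equivalent to the degree. Thus $\chi_L$ is equivalent to the feature-free colour at depth $L+1$, and $\kappa_{\mathcal F}=\lambda\kappa_\varnothing$.

The remaining claims follow from three estimates as $\lambda\to\infty$:

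$$\lambda^{-3/2}\le\kappa_\varnothing\le O(\lambda^{-3/2}\log^2\lambda),\tag{7}$$

$$\kappa_{\mathcal F}\le O(\|\mathcal F\|^2\log\lambda),\tag{8}$$

$$\kappa_{\mathcal F}\ge1-o(1)\quad\text{in Case 3}.\tag{9}$$

The constants in (7) and (8) are absolute. Taking the mean of the negative logarithm of the Poisson mass function gives

$$\mathbb E\log D!=\lambda\log\lambda-\lambda+\mathrm H(D),\qquad \mathrm H(D)=O(\log\lambda).\tag{10}$$

In particular, $C_\lambda=O(\log\lambda)$.

*Proof of (7).* Let $\mathcal F=\varnothing$. By (3), $\kappa_\varnothing\lambda^2=h_2+O(\log\lambda)$. The depth-two colour records, for each $k$, how many children of the root have $k$ children. These counts are independent, so

$$h_2=\sum_k\mathrm H(\mathrm{Poi}(\theta_k)).$$

For $|k-\lambda|\le\sqrt\lambda$, Stirling's formula shows that $\theta_k$ has order $\sqrt\lambda$. By (F3), $h_2\ge2\sqrt\lambda$ for large $\lambda$. This gives the lower bound.

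The terms with $|k-\lambda|\le\sqrt\lambda\log\lambda$ sum to $O(\sqrt\lambda\log^2\lambda)$. For the others, put $x=|k-\lambda|$. The Poisson tail bound gives $\theta_k\le\lambda e^{-x^2/(2(\lambda+x))}$, so their sum is at most $\sum2\sqrt{\theta_k}=o(1)$. This gives the upper bound.

*Proof of (8).* Regard $T$ as an ordered tree with independent offspring numbers. For $\lambda\ge2$, its levels $0,\dots,L$ have entropy $\mathrm H(D)\sum_{j<L}\lambda^j=O(\lambda^L\log\lambda)$. Together with the features on these levels, they determine $\chi_L$.

Encode each count $x$ with length $2\log(x+2)$. A homomorphism or subgraph count of $F$ at $w$ is at most $|B_r(w)|^{|V_F|}$. So the feature of $w$ costs at most $2\|\mathcal F\|\log(3|B_r(w)|)$.

Consider pairs $(w,z)$ with $w$ on level $j$, where the path from $w$ to $z$ takes $i\le j$ steps up and then $i'$ steps down. Since $\mathbb ED(D-1)=\lambda^2$, the expected number of such pairs is $\lambda^{j+i'}$. Hence

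$$\mathbb E\sum_{w\text{ on level }j}|B_r(w)|\le B\lambda^j,\qquad B=(r+1)^2\lambda^r .$$

Using $\log y\le\log B+y/B$, we get $\mathbb E\sum_w\log|B_r(w)|\le\lambda^j(1+\log B)$. Sum over $j\le L$ and use $r\le\|\mathcal F\|$. This gives $h_L=O(\lambda^L\|\mathcal F\|^2\log\lambda)$.

*Proof of (9).* Removing patterns cannot increase $\kappa_{\mathcal F}$. So assume $\mathcal F=\{F\}$, with $F$ bipartite of radius $r\ge2$. Let $Y$ consist of the ordered levels $0,\dots,L$ together with the features on level $L$.

Given the root colour, $Y$ takes at most $\prod_wD_w!$ values. Here $w$ ranges over levels $0,\dots,L-1$, and $D_w$ is the number of children of $w$. Thus

$$h_L\ge\mathrm H(Y)-\lambda^L\,\frac{\mathbb E\log D!}{\lambda-1}.\tag{11}$$

To bound $\mathrm H(Y)$ from below, condition on the ordered levels $0,\dots,L+r-1$. For $w$ on level $L$, the only unexposed vertices of $B_r(w)$ are its own descendants on level $L+r$. The features on level $L$ are therefore conditionally independent.

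Let $z_w$ be the number of descendants of $w$ on level $L+r-1$, and suppose $z_w>0$. The next level below $w$ can be generated as follows. Choose an infinite sequence of independent uniform parents among these $z_w$ vertices. Attach a new child to each of the first $N_w$ terms, where $N_w\sim\mathrm{Poi}(\lambda z_w)$ is independent of the sequence.

Each new vertex $y$ strictly increases $\hom(F,T^w)$. Indeed, send every vertex of $F$ at distance $i$ from the root to the vertex at distance $i$ from $w$ on the path to $y$. This is a homomorphism because $F$ is bipartite, and it uses $y$ because $F$ has radius $r$.

Given the sequence of parents, the feature of $w$ thus determines $N_w$. By (F3), its conditional entropy is at least $\frac12\log_+(\lambda z_w)$. Summing over $w$ and using (11),

$$\kappa_{\mathcal F}\ge\tfrac12\,\mathbb E\log_+(\lambda Z_{r-1})-\frac{\mathbb E\log D!}{\lambda-1}.$$

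Chebyshev's inequality, applied in each generation, gives $Z_{r-1}\ge\lambda-\lambda^{3/4}$ with probability at least $1-r\lambda^{-1/2}$. So the first term is at least $\log\lambda-o(1)$. By (10), the subtracted term is $\log\lambda-1+o(1)$. This proves (9). ∎

**Proof of Corollary 5.2.** If $F_1$ is bipartite, so is $F_2$. A surjective rooted homomorphism cannot increase the radius. So the case of $F_1$ in Theorem 5.1 is no higher than that of $F_2$, which gives item 1.

The edge falls under Case 2 and every even cycle under Case 3. Subgraph counts of cycles vanish on trees. Items 2 and 3 follow. ∎

**Proof of Theorem 5.3.** *Few rounds.* Put $\rho=2^{L+k}$. For $C$ large, $\lambda^\rho\le\sqrt{\log n}$. Homomorphism counts multiply over the components of a pattern, so by (F4) the histogram is determined by the isomorphism types of the balls $B_\rho(v)$. Its entropy is at most $n$ times that of one such ball.

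Let $e$ be the number of edges in the ball. Each of these edges ends a path of length at most $\rho+1$ from the centre. By (F2), $\mathbb Ee=O(\sqrt{\log n})$.

There are at most $(e+1)^{2e}$ connected rooted graphs with $e$ edges. The coding bound shows that the ball has entropy at most $2\,\mathbb E[(e+1)\log(e+2)]$. Outside an event of probability $n^{-\omega(1)}$, we have $\log(e+2)=O((\log\log n)^2)$. So the ball has entropy $o(\log n)$, and $\mathbb EI=o(n\log n)$.

*Many rounds.* The upper bound is (6), and convergence in probability again suffices. Since $k$-WL refines 2-WL round by round, we may take $k=2$.

Now put $\rho=\lceil2\log_\lambda\log n\rceil$ and $A=\lceil24/(1-q)\rceil$. Let $z(w)$ be the number of vertices at distance exactly $A\rho$ from $w$. Define the feature

$$f(v)=\{\!\{z(w):\operatorname{dist}(v,w)=\rho\}\!\}.$$

After $j$ rounds, 2-WL determines all distances up to $2^j$. Once $2^j\ge A\rho$, three further rounds determine in turn $z$, $f$, and the colour $\chi_1$ built from $f$. This takes $\log_2\log\log n+O_\lambda(1)$ rounds in total.

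Apply Lemma B.2(1) to the depth-one histogram built from $f$. Whp,

$$I\ge\sum_e\log\frac n{b(e)}-\sum_v\log\frac n{a(v)}-O(n).\tag{12}$$

We evaluate both sums by Lemma B.3 with $R=(A+1)\rho+1$. On a finite tree $S$, any invariant has information at most $-\log\Pr(T\cong S)$. So whp the vertex sum is at most $(1-q+o(1))\,n\log n$.

For the edge sum, join the roots $u,v$ of $T,T'$, and let $\psi=(f(u),f(v))$. Root the joined tree at $u$, and let $\Gamma$ be its level $\rho$. Let $\mathcal E$ be the event that

- $\log n\le|\Gamma|\le\lambda^{2\rho}$, and
- at least $(1-q)|\Gamma|/2$ vertices of $\Gamma$ have at least $\lambda^{A\rho/2}$ descendants $A\rho-1$ levels below them.

By (F1) and the law of large numbers, $\Pr(\mathcal E)\to1-q^2$.

Condition on the levels up to $(A+1)\rho-1$, which determine $\mathcal E$. For $w\in\Gamma$, the number $z(w)$ is then a known constant plus a Poisson variable. The mean of that variable is $\lambda$ times the number of descendants $A\rho-1$ levels below $w$, and the variables are independent. By (F3), on $\mathcal E$ every value of $f(u)$ has conditional probability at most

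$$|\Gamma|!\;\lambda^{-A\rho(1-q)|\Gamma|/8}\le\lambda^{2\rho|\Gamma|-3\rho|\Gamma|}\le n^{-2}.$$

At most $n$ values of $\psi$ have probability greater than $1/n$. Hence $\Pr(\mathcal E\text{ and }I_\psi<\log n)\le1/n$.

By Lemma B.3, whp the edge sum is at least $\big(\frac\lambda2(1-q^2)-o(1)\big)n\log n$. Substituting both sums into (12) gives $I\ge(\Phi(\infty)-o(1))\,n\log n$ whp. ∎
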